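# A Sharp Global Convergence Theorem for the Limited Memory Subspace Minimization Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Dai and Liu proved that their limited memory subspace minimization conjugate gradient algorithm satisfies $\liminf\|g_k\|=0$ when the objective is bounded below and has a Lipschitz gradient. For the same algorithm and the same functions, with the averaging weights of the nonmonotone line search bounded away from one, we prove that $\sum_k\|g_k\|^2/\sqrt k<\infty$. The bound is independent of the dimension and of the restart period, and it rests on a Zoutendijk condition in which the cosine is not squared. The result has a converse. If the dimension exceeds the memory by at least three and all stepsizes satisfying the line search conditions are allowed, then every bounded positive sequence with this summability property occurs as the gradient norms at all large odd iterations. In the same setting and without periodic restarts, the curvature threshold $\xi_3/\sqrt k$ of the algorithm can be replaced by $\tau_k\in[0,1]$ without losing global convergence if and only if $\sum_k\tau_k=\infty$. Finally, for the original threshold, bounded iterates and a Kurdyka–Łojasiewicz objective, we strengthen the conclusion to $\sum_k\|g_k\|^2<\infty$.

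**Keywords** Limited memory · Subspace minimization · Conjugate gradient method · Zoutendijk condition · Kurdyka–Łojasiewicz property

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is a smooth, possibly nonconvex function with gradient $g$.

Line search methods for (1) generate $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean, $\theta_k$ is the angle between $d_k$ and $-g_k$, and
$$a_k=-g_k^Ts_k,\qquad \lambda_k=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad M_k=\frac{\|y_k\|^2}{s_k^Ty_k}.$$

Conjugate gradient (CG) methods, which go back to Hestenes and Stiefel [1], use $d_k=-g_k+\beta_kd_{k-1}$. The subspace minimization conjugate gradient (SMCG) methods of Yuan and Stoer [2] instead minimize a quadratic model over $\operatorname{span}\{g_k,s_{k-1}\}$. Dai and Kou [3] brought a Barzilai–Borwein estimate into this model, and Liu and Liu [4] carried it over to general functions. Following the limited memory approach of Hager and Zhang [5], Liu, Dai and Liu [6] added quasi-Newton (QN) iterations in the span of the last $m$ directions. Their algorithm is called LMSMCG_BB. Their main result [6, Theorem 3.1] is that
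$$\liminf_{k\to\infty}\|g_k\|=0\tag{2}$$
whenever $f$ is bounded below and $g$ is Lipschitz continuous.

LMSMCG_BB uses its two-dimensional model only if $\lambda_{k-1}\ge\tau_k$, where $\tau_k=\xi_3/\sqrt k$. This threshold vanishes, so the directions may become almost orthogonal to the gradients. The estimates in [6] bound $\cos\theta_k$ below by a multiple of $k^{-1/2}$, and the classical Zoutendijk condition [7]
$$\sum_k\|g_k\|^2\cos^2\theta_k<\infty\tag{3}$$
then gives only $\sum_k\|g_k\|^2/k<\infty$.

Other work controls the directions by different tests. The regularized limited memory SMCG method of Sun, Liu and Liu [8] requires a constant lower bound on $\lambda_{k-1}$. The restarted CG methods in [9, 10] have complexity guarantees, and [10] obtains an $O(\varepsilon^{-2})$ bound together with $\|g_k\|\to0$. These results do not cover the vanishing threshold of LMSMCG_BB, and we know of no published strengthening of (2) for this algorithm.

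Three questions arise. How large can the gradients be outside the subsequence in (2)? How fast may the threshold vanish? When does the whole gradient sequence converge? We answer them under the assumptions on $f$ made in [6], when the averaging weights of the line search are bounded away from one, as they are in the implementation of [6].

(i) We prove $\sum_k\tau_k\|g_k\|^2\le C\,(f_0-\inf f)$ for arbitrary thresholds $\tau_k\in[0,1]$. The constant $C$ is independent of $n$, the thresholds and the restart period (Theorem 3.1). For LMSMCG_BB the weight $1/k$ thus becomes $1/\sqrt k$, and only $o(\sqrt N)$ of the first $N$ gradients exceed a given tolerance. For a constant threshold $\tau$ we get $\sum_k\|g_k\|^2=O(1/\tau)$, where (3) gives $O(1/\tau^2)$.

(ii) For LMSMCG_BB we prove $\sum_k\|g_k\|^2<\infty$ if the iterates are bounded and $f$ has the Kurdyka–Łojasiewicz (KL) property, for example if $f$ is analytic or semialgebraic (Theorem 3.2).

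(iii) We show that (i) is sharp when $n\ge m+3$ and every stepsize satisfying the line search conditions is allowed. For LMSMCG_BB we characterize the tails of the sequences $\{\|g_{2j+1}\|\}$ that can occur (Theorem 4.1). Without periodic restarts, (2) is guaranteed exactly when $\sum_k\tau_k=\infty$ (Theorem 4.2), whereas the argument through (3) needs $\sum_k\tau_k^2=\infty$.

The main tool is Lemma 3.2, which replaces $\cos^2\theta_k$ in (3) by $\cos\theta_k$. Its distinction between long and short steps is inspired by Property (∗) of Gilbert and Nocedal [11]; we have not seen the resulting inequality elsewhere. Our examples first prescribe the iterates and gradients and then interpolate a function. This technique was used by Powell [12], and recently by Diao [13], to prove nonconvergence results.

Section 2 recalls the algorithm. Section 3 contains the convergence results, Section 4 the matching examples, and Section 5 the conclusions.

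## 2 The limited memory subspace minimization conjugate gradient algorithm

We restate the algorithm of [6] with a prescribed threshold sequence $\tau_k\in[0,1]$, $k\ge1$. The choice $\tau_k=\xi_3/\sqrt k$ with $0<\xi_3\le 1$ gives LMSMCG_BB. The other parameters satisfy
$$0<\xi_1<1,\qquad \xi_2,\xi_8,\upsilon>0,\qquad 0<\tilde\eta_0<\tilde\eta_1<1,\qquad 0<\sigma<\delta<1,$$
and $m$, $l$ and MinQuad are positive integers.

**Assumption 2.1** *The function $f$ is continuously differentiable and bounded below on $\mathbb R^n$, and $g$ is Lipschitz continuous with constant $L$.*

We take $L\ge1$ without loss of generality and put $\Gamma=f_0-\inf f$. Applying the descent lemma to the step $-g(x)/L$ gives
$$\|g(x)\|^2\le2L\,(f(x)-\inf f).\tag{4}$$

### 2.1 The iteration type

**(1) SMCG iteration.** Set $d_0=-g_0$. For $k\ge1$ abbreviate $g=g_k$, $s=s_{k-1}$, $y=y_{k-1}$ and $b=s^Ty$. A *model direction* is $d_k=ug+vs$, where
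$$\begin{pmatrix}\rho&g^Ty\\ g^Ty&b\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=-\begin{pmatrix}\|g\|^2\\ g^Ts\end{pmatrix}.\tag{5}$$
There are three cases.

(I) If $\lambda_{k-1}\ge\tau_k$ and $M_{k-1}\le\xi_2$, use (5) with $\rho=\frac32M_{k-1}\|g\|^2$.

(II) If $\lambda_{k-1}\ge\tau_k$, $M_{k-1}>\xi_2$ and $|g^Ts\;g^Ty|\le\xi_1b\|g\|^2$, use (5) with $\rho=\|g\|^2+(g^Ty)^2/b$.

(III) Otherwise restart, that is, take $d_k=-g_k$.

A restart is also forced in two situations.

(R1) MaxRestart model directions have been used since the latest restart. Here MaxRestart is a positive integer. We also allow MaxRestart $=\infty$, which switches off this periodic restart.

(R2) IterQuad $=$ MinQuad and IterQuad $\ne$ IterRestart. Here IterRestart counts the steps taken from the latest restart point, or from $x_0$. IterQuad is the length of the current streak of steps that pass a test for quadratic behavior. We need only one property of that test: step $k$ passes it if
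$$\left|f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts_k\right|\le\xi_8.\tag{6}$$

**(2) QN iteration.** Let $\mathcal S_k$ be the span of those of $d_{k-1},\dots,d_{k-m}$ that exist. A QN phase begins when
$$\operatorname{dist}\{g_k,\mathcal S_k\}\le\tilde\eta_0\|g_k\|.\tag{7}$$
During the phase this subspace $\mathcal S$ and a matrix $Z$ whose columns are an orthonormal basis of it stay fixed, and
$$d_k=-Z\hat B_k^{-1}Z^Tg_k.\tag{8}$$
The matrix $\hat B_k$ starts from the identity. It receives BFGS updates with the pairs $\hat s=Z^Ts_j$, $\hat y=Z^Ty_j$ of the QN steps. It is reset to the identity whenever $\hat s^T\hat y<\upsilon\|\hat s\|^2$, and in any case after at most $l$ updates. The phase ends when
$$\operatorname{dist}\{g_k,\mathcal S\}\ge\tilde\eta_1\|g_k\|.\tag{9}$$
As in the analysis of [6], tests (7) and (9) are applied to the gradient from which the next direction is computed.

### 2.2 The generalized Wolfe line search

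The stepsize $\alpha_k>0$ satisfies
$$f_{k+1}\le f_k+\eta_k-\sigma a_k,\qquad g_{k+1}^Td_k\ge\delta g_k^Td_k.\tag{10}$$
Here $\eta_0=0$, and for $k\ge1$
$$\eta_k=\min\left\{\frac1{k\lg(k/n+12)},\;C_k-f_k\right\}.$$
The reference values are those of Zhang and Hager [14]:
$$C_0=f_0,\quad Q_0=1,\quad Q_{k+1}=t_kQ_k+1,\quad C_{k+1}=\frac{t_kQ_kC_k+f_{k+1}}{Q_{k+1}},$$
with averaging weights $0\le t_k\le\bar t\le1$. The experiments in [6] use $t_k=0.9999$.

For a descent direction, the second inequality in (10) gives
$$s_k^Ty_k\ge(1-\delta)a_k>0.\tag{11}$$
Put $\omega_k=C_k-C_{k+1}$ and $H_N=\sum_{k<N}\eta_k$. The following facts are essentially from [14].

**Lemma 2.1** *Let Assumption 2.1 hold and let the $d_k$ be descent directions. Then $f_k\le C_k\le f_0$, $\omega_k>0$ and $0\le H_N\le1+\ln N$. If $\bar t<1$ and $Q=1/(1-\bar t)$, then*
$$\sigma a_k\le Q\omega_k,\qquad C_{k+1}-f_{k+1}\le(Q-1)\omega_k,\qquad \Gamma+H_N\le Q\Gamma.\tag{12}$$

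*Proof* By (10), $f_{k+1}\le C_k-\sigma a_k$. The recursion for $C_k$ gives
$$C_k-f_{k+1}=Q_{k+1}\omega_k,\qquad C_{k+1}-f_{k+1}=(Q_{k+1}-1)\omega_k.$$
Hence $\omega_k>0$, $f_{k+1}\le C_{k+1}$, and $0\le\eta_k\le1/k$ for $k\ge1$. If $\bar t<1$, then $Q_k\le Q$, which gives the first two inequalities in (12). The third follows from $\eta_{k+1}\le(Q-1)\omega_k$ and $\sum_k\omega_k\le\Gamma$. □

### 2.3 Description of the algorithm

**Algorithm 1**

Step 0. Choose $x_0$, set $k=0$ and select the SMCG iteration.

Step 1. Stop if $g_k=0$.

Step 2. Compute $d_k$ as in Sect. 2.1.

Step 3. Find $\alpha_k>0$ satisfying (10), set $x_{k+1}=x_k+\alpha_kd_k$ and update the counters.

Step 4. Increase $k$ by one, update the iteration type by (7) or (9), and return to Step 1.

A *run* is any infinite sequence generated in this way. The rules in [6] for the first trial stepsize play no part in the convergence theory, there or here, so we omit them.

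## 3 Convergence analysis

We begin with the directions. The sufficient descent property below is known [4, 6]. What we need in addition is an angle bound in terms of the actual curvature $\lambda_{k-1}$.

**Lemma 3.1** *Under Assumption 2.1 there are $c_1,c_2>0$, depending only on $L,\xi_1,\xi_2,\upsilon,l,\tilde\eta_1$, such that*
$$-g_k^Td_k\ge c_1\|g_k\|^2\quad(k\ge0),\qquad \cos\theta_k\ge c_2\max\{\lambda_{k-1},\tau_k\}\quad(k\ge1).\tag{13}$$

*Proof* The claim for $k=0$ holds with any $c_1\le1$. Let $k\ge1$. By induction $d_{k-1}$ is a descent direction, so $b>0$ by (11). Write $D=-g^Td_k$, $\lambda=\lambda_{k-1}$ and $M=M_{k-1}$. Then
$$0<\lambda\le L,\qquad \lambda\le M,\qquad \lambda M\le L^2.$$
For a model direction the matrix in (5) is positive definite, and
$$D=\rho u^2+2uv\,g^Ty+bv^2.\tag{14}$$

(i) *Case (I).* Here $(g^Ty)^2\le Mb\|g\|^2=\frac23\rho b$. Since $1-\sqrt{2/3}>1/6$, $\rho\ge\lambda\|g\|^2$ and $b=\lambda\|s\|^2$, we have
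$$D\ge\frac{\rho u^2+bv^2}{6}\ge\frac\lambda6\left(u^2\|g\|^2+v^2\|s\|^2\right)\ge\frac\lambda{12}\|d_k\|^2.$$
The quadratic model whose optimality condition is (5) has minimum value $-D/2$. Its minimum on the line $v=0$ is $-\|g\|^4/(2\rho)$. Therefore $D\ge\|g\|^4/\rho\ge2\|g\|^2/(3\xi_2)$.

(ii) *Case (II).* Solving (5) and using (14), we find
$$u=-1+\frac{g^Ty\;g^Ts}{b\|g\|^2},\qquad d_k=u\left(g-\frac{g^Ty}{b}s\right)-\frac{g^Ts}{b}s,\qquad D=u^2\|g\|^2+\frac{(g^Ts)^2}{b}.$$
Thus $D\ge(1-\xi_1)^2\|g\|^2$. Since $\|y\|\|s\|/b=\sqrt{M/\lambda}\ge1$,
$$\|d_k\|\le2\sqrt{M/\lambda}\;|u|\|g\|+\lambda^{-1/2}\,\frac{|g^Ts|}{\sqrt b}.$$
The Cauchy–Schwarz inequality gives $\|d_k\|^2\le(4M+1)D/\lambda\le5L^2D/\lambda^2$.

(iii) *QN directions and restarts.* QN steps lie in the range of $Z$, so $\|\hat y\|\le L\|\hat s\|$. The direct and inverse BFGS formulas show that an update $\hat B\mapsto\hat B_+$ satisfies
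$$\|\hat B_+\|\le\|\hat B\|+L^2/\upsilon,\qquad\|\hat B_+^{-1}\|\le(1+L/\upsilon)^2\|\hat B^{-1}\|+1/\upsilon.$$
As in [6, Lemma 2.1], the eigenvalues of $\hat B_k$ therefore lie in $[1/\Lambda,\Lambda]$ for some $\Lambda=\Lambda(L,\upsilon,l)\ge1$. Whenever (8) is used, (9) fails, so $\|Z^Tg\|^2\ge(1-\tilde\eta_1^2)\|g\|^2$. Hence
$$D\ge(1-\tilde\eta_1^2)\|g\|^2/\Lambda,\qquad\|d_k\|^2\le\Lambda D.$$
Both inequalities also hold for $d_k=-g$.

The first part of (13) follows with
$$c_1=\min\{2/(3\xi_2),\;(1-\xi_1)^2,\;(1-\tilde\eta_1^2)/\Lambda\}.$$
Model directions have $\lambda\ge\tau_k$, and $\max\{\lambda,\tau_k\}\le L$ always holds. So in every case
$$\|d_k\|^2\le\frac{12\Lambda L^2D}{\max\{\lambda,\tau_k\}^2}.$$
Since $\cos^2\theta_k\ge c_1D/\|d_k\|^2$, the second part of (13) holds with $c_2=L^{-1}\sqrt{c_1/(12\Lambda)}$. □

Since $d_k$ is a descent direction and $\eta_k\ge0$, a stepsize satisfying (10) always exists. The next lemma is the strengthened Zoutendijk condition. It is not restricted to Algorithm 1.

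**Lemma 3.2** *Let Assumption 2.1 hold. Consider any iteration with descent directions whose steps satisfy (10) for some numbers $\eta_k\ge0$. Suppose that, for some $c>0$,*
$$\cos\theta_{k+1}\ge c\lambda_k\quad\text{whenever}\quad\|y_k\|\le\tfrac12\|g_k\|.\tag{15}$$
*Put $W_k=\|g_k\|^2\cos\theta_k$ and $A=2\max\{L,\,1/(c(1-\delta))\}$. Then*
$$W_k\le Aa_k+\tfrac12W_{k+1}\tag{16}$$
*for all $k$, and for all $N\ge1$*
$$\sum_{k=0}^N\|g_k\|^2\cos\theta_k\le\frac{2A}{\sigma}(\Gamma+H_N).\tag{17}$$

*Proof* Note that $W_k=a_k\|g_k\|/\|s_k\|$.

If $\|y_k\|>\|g_k\|/2$, then $\|s_k\|>\|g_k\|/(2L)$. Thus $W_k\le2La_k$, and (16) holds.

Otherwise $\|g_{k+1}\|\ge\|g_k\|/2$, and (15) and (11) give
$$W_{k+1}\ge\frac{\|g_k\|^2}{4}\cdot\frac{c(1-\delta)a_k}{\|s_k\|^2}=\frac{c(1-\delta)W_k^2}{4a_k}\ge\frac{W_k^2}{2Aa_k}.$$
Hence $W_k\le\sqrt{2Aa_kW_{k+1}}\le Aa_k+\frac12W_{k+1}$, which is again (16).

Summing (16) over $k<N$ and rearranging, we obtain
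$$\sum_{k=0}^NW_k\le2A\sum_{k<N}a_k+2W_N.$$
By (10), $\sigma\sum_{k<N}a_k\le f_0-f_N+H_N$. By (4),
$$2W_N\le4L(f_N-\inf f)\le\frac{2A}{\sigma}(f_N-\inf f).$$
Combining these three inequalities proves (17). □

**Remark 1** Lemma 3.2 also covers the Hager–Zhang direction without truncation or restarts,
$$d_{k+1}=-g_{k+1}+\left(\frac{g_{k+1}^Ty_k}{s_k^Ty_k}-\frac{2\|y_k\|^2\,g_{k+1}^Ts_k}{(s_k^Ty_k)^2}\right)s_k,$$
which satisfies $-g_{k+1}^Td_{k+1}\ge\frac78\|g_{k+1}\|^2$ by [15, Theorem 1.1]. Indeed, (11) gives $|g_{k+1}^Ts_k|\le s_k^Ty_k/(1-\delta)$. If $\|y_k\|\le\|g_k\|/2$, then $\|y_k\|\le\|g_{k+1}\|$, and so $\|d_{k+1}\|\le4L\|g_{k+1}\|/((1-\delta)\lambda_k)$. Thus (15) holds with $c=7(1-\delta)/(32L)$.

We can now state the main result.

**Theorem 3.1** *Under Assumption 2.1, every run of Algorithm 1 satisfies*
$$\sum_{k=1}^N\max\{\tau_k,\lambda_{k-1}\}\,\|g_k\|^2\le c_3(\Gamma+H_N)\qquad(N\ge1),\tag{18}$$
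*where $c_3$ depends only on $L,\xi_1,\xi_2,\upsilon,l,\tilde\eta_1,\sigma,\delta$. If $\bar t<1$, then*
$$\sum_{k=1}^\infty\tau_k\|g_k\|^2\le\frac{c_3\Gamma}{1-\bar t},\tag{19}$$
*and (2) holds whenever $\sum_k\tau_k=\infty$.*

*Proof* By Lemma 3.1, condition (15) holds with $c=c_2$. Inserting (13) into (17) gives (18) with $c_3=2A/(\sigma c_2)$. Then (19) follows from (12), and the last assertion follows from (19). □

**Corollary 3.1** *Let Assumption 2.1 hold and let $\tau_k=\xi_3/\sqrt k$.*

*(i) For any $\bar t\le1$, every run satisfies $\sum_{k=1}^N\|g_k\|^2/\sqrt k=O(\ln N)$. In particular, (2) holds.*

*(ii) If $\bar t<1$, then every run satisfies, for each $\varepsilon>0$,*
$$\sum_{k=1}^\infty\frac{\|g_k\|^2}{\sqrt k}\le\frac{c_3\Gamma}{\xi_3(1-\bar t)},\qquad \sum_{k=1}^N\|g_k\|^2=o(\sqrt N),\qquad\#\{k\le N:\|g_k\|\ge\varepsilon\}=o(\sqrt N).$$

*Proof* Part (i) follows from (18) and $H_N\le1+\ln N$, since $\sum_{k\le N}k^{-1/2}\ge\sqrt N$. The first assertion in (ii) is (19). Kronecker's lemma gives the second, which implies the third. □

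Section 4 shows that $\|g_k\|\to0$ can fail under Assumption 2.1. We next prove it for a broad class of functions.

Call $\varphi:[0,\nu)\to[0,\infty)$ *desingularizing* if it is continuous and concave, $\varphi(0)=0$, and $\varphi$ is continuously differentiable on $(0,\nu)$ with $\varphi'>0$. The function $f$ has the *KL property* at $\bar x$ if, for some such $\varphi$,
$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1\tag{20}$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\nu$. Real analytic functions and continuously differentiable semialgebraic functions have this property at every point [16, 17].

We use the following uniform version [17, Lemma 6]. If $f$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$, then (20) holds with a single $\varphi$ and $\nu$ on a neighborhood of $\Omega$.

Standard KL analyses, such as [17, 18], rely on uniform angle or relative error conditions, which Algorithm 1 need not satisfy. We use (16) in their place.

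**Theorem 3.2** *Let Assumption 2.1 hold, $\tau_k=\xi_3/\sqrt k$ and $\bar t<1$. Suppose that a run $\{x_k\}$ is bounded and that $f$ has the KL property at its cluster points. Then*
$$\sum_{k=0}^\infty\|g_k\|^2<\infty.$$
*In particular, $g_k\to0$ and every cluster point is stationary.*

*Proof* Let $\bar f=\lim C_k$ and $E_k=C_k-\bar f=\sum_{j\ge k}\omega_j>0$. By (12), $f_k\to\bar f$. The cluster set $\Omega$ is compact, $f=\bar f$ on $\Omega$, and $\operatorname{dist}\{x_k,\Omega\}\to0$. Hence there is a desingularizing $\varphi$ such that
$$\varphi'(f_k-\bar f)\|g_k\|\ge1\quad\text{for all large $k$ with } f_k>\bar f.\tag{21}$$

The series $\sum W_k$ converges by (17) and (12). Summing (16) over $k\ge K$ therefore gives
$$\sum_{k\ge K}W_k\le2A\sum_{k\ge K}a_k\le\frac{2AQ}{\sigma}E_K.$$
From now on let $K=4^i$ and $U_i=2^iE_K$. Since $W_k\ge c_2\xi_3\|g_k\|^2/\sqrt k$,
$$\sum_{k=K+1}^{4K}\|g_k\|^2\le c_4U_i,\qquad c_4=\frac{4AQ}{\sigma c_2\xi_3}.\tag{22}$$
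It suffices to prove $\sum_iU_i<\infty$.

Call $i$ *slow* if $E_{4K}>E_K/4$. We have $U_{i+1}\le U_i/2$ if $i$ is not slow, and $U_{i+1}\le2U_i$ for every $i$. Summing these inequalities shows that every partial sum of $\sum_iU_i$ is at most
$$2U_0+4\sum_{i\text{ slow}}U_i.$$
It remains to bound the sum over large slow indices.

Let $i$ be slow and so large that $K\ge8Q$, $E_K<\nu$, and (21) applies beyond $K$. Consider the $3K$ indices $k\in(K,4K]$. By (22), at most $K$ of them have $\|g_k\|^2>c_4U_i/K$. At most $K$ of them have $\omega_{k-1}>E_K/K$. Choose $k$ with neither property. By (12),
$$E_K\ge f_k-\bar f\ge E_k-Q\omega_{k-1}\ge E_K/4-E_K/8=E_K/8.$$
Since $\varphi'$ is nonincreasing, (21) gives $1\le\varphi'(E_K/8)^2\,c_4U_i/K$. Substituting $K=U_i^2/E_K^2$, we obtain
$$U_i\le c_4\left(E_K\,\varphi'(E_K/8)\right)^2.\tag{23}$$

Let $J_p$ be the set of large slow $i$ with $2^{-p-1}<E_{4^i}\le2^{-p}$. It is finite because $E_k\to0$. For $i\in J_p$ we have $2^{i-p-1}<U_i\le2^{i-p}$. If $J_p$ is nonempty and $i^*$ is its largest element, then (23) gives
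$$\sum_{i\in J_p}U_i\le4U_{i^*}\le4c_4\left(2^{-p}\varphi'(2^{-p-4})\right)^2.$$
By concavity,
$$2^{-p}\varphi'(2^{-p-4})\le32\left(\varphi(2^{-p-4})-\varphi(2^{-p-5})\right).$$
The right side is summable in $p$, hence also square summable. Thus $\sum_{i\text{ slow}}U_i<\infty$. □

## 4 Worst-case examples

We now show that Theorem 3.1 is sharp. The parameters of Algorithm 1 are arbitrary but fixed. The stepsizes in the examples satisfy (10), and even the monotone strong Wolfe conditions. We do not claim that a particular line search code would return them.

**Lemma 4.1** *Let $\{x_k\}$ and $\{g_k\}$ be sequences in $\mathbb R^n$, with $s_k=x_{k+1}-x_k$ and $a_k=-g_k^Ts_k>0$. Suppose that $\{g_k\}$ is bounded and $\sum_ka_k<\infty$. Suppose also that, for some unit vector $e$ and some $c>0$,*
$$e^Ts_k\ge c\|s_k\|,\qquad\|s_k\|\ge c\max\{\|g_k\|,\|g_{k+1}\|\}\qquad(k\ge0).\tag{24}$$
*Then some $f$ satisfying Assumption 2.1 has $\nabla f(x_k)=g_k$ and $f(x_k)-f(x_{k+1})=a_k$ for all $k$.*

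*Proof* Take a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/3,\infty)$. Put $h_k=e^Ts_k$ and $r_k=c^2\|g_k\|$, and define
$$f(x)=\sum_{k\ge0}a_k\,\zeta\!\left(\frac{e^T(x-x_k)}{h_k}\right)+\sum_{k\ge0}\zeta\!\left(\frac{\|x-x_k\|}{r_k}\right)g_k^T(x-x_k).$$

In the first sum, the gradient of term $k$ is supported in the slab $h_k/4\le e^T(x-x_k)\le h_k/3$. These slabs are disjoint and contain no $x_j$. The Hessian of term $k$ is bounded by a fixed multiple of $a_k/h_k^2\le c^{-3}$.

In the second sum, term $k$ is supported in the ball of radius $r_k/3$ about $x_k$. These balls are disjoint, because for $j>k$
$$\|x_j-x_k\|\ge\max\{h_k,h_{j-1}\}\ge\max\{r_k,r_j\}.$$
Term $k$ is bounded in absolute value by $c^2\|g_k\|^2$, and its Hessian is bounded by a fixed multiple of $\|g_k\|/r_k=c^{-2}$.

The partial sums are therefore uniformly bounded, converge pointwise, and have gradients with a common Lipschitz constant. At each point these gradients are eventually constant, so they converge locally uniformly. Hence $f$ satisfies Assumption 2.1 and may be differentiated termwise. Evaluation gives $f(x_k)=\sum_{j\ge k}a_j$ and $\nabla f(x_k)=g_k$. □

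Both of our constructions satisfy
$$g_{k+1}^Ts_k=0,\qquad a_k\le\xi_8\qquad(k\ge0).\tag{25}$$
For the function of Lemma 4.1, this has three consequences. First, (10) holds and $s_k^Ty_k=a_k$. Second, every step passes (6), so IterQuad $=k$ at iteration $k$. Third, the last condition in Case (II) holds, and the direction in that case is
$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{a_{k-1}}\,s_{k-1}.\tag{26}$$

**Theorem 4.1** *Let $n\ge m+3$ and $\bar t<1$. Suppose that $\tau_k\to0$ and $\tau_{k+1}\ge\tau_k/2>0$ for all $k$, as is the case for $\tau_k=\xi_3/\sqrt k$. For positive numbers $\gamma_1,\gamma_3,\gamma_5,\dots$ the following are equivalent.*

*(a) There are a function satisfying Assumption 2.1 and a run of Algorithm 1 on it with $\|g_k\|=\gamma_k$ for all large odd $k$.*

*(b) The sequence $\{\gamma_k\}$ is bounded and $\sum_{k\text{ odd}}\tau_k\gamma_k^2<\infty$.*

*Proof* Suppose that (a) holds. Boundedness follows from (4) and $f_k\le f_0$, and summability follows from (19).

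Now suppose that (b) holds. Let $e_0,\dots,e_{n-1}$ be the coordinate vectors, with subscripts read modulo $n$. For odd $k$ put $\ell_k=2\gamma_k+\tau_{k+2}\gamma_{k+2}$. Since the thresholds are at most one,
$$\tau_k\gamma_k\ell_k\le\tfrac52\tau_k\gamma_k^2+\tfrac12\tau_{k+2}\gamma_{k+2}^2,$$
so these numbers are summable. Choose an even $k_0>\text{MinQuad}$ such that $\tau_k\xi_2\le1$ and $\tau_k\gamma_k\ell_k\le\xi_8$ for all odd $k>k_0$. Choose $0<\epsilon<\min\{\xi_8,\tau_1,\dots,\tau_{k_0}\}$.

Set $x_0=0$. For $k<k_0$ let $g_k=-\epsilon e_k$ and $s_k=e_k$. For odd $k>k_0$ let
$$\begin{aligned}g_{k-1}&=-\tau_k\gamma_ke_{k-1},&\qquad s_{k-1}&=\gamma_ke_{k-1},\\ g_k&=-\gamma_ke_k,& s_k&=\ell_k(e_{k-1}+\tau_ke_k).\end{aligned}$$
For such $k$ we have $a_{k-1}=\tau_k\gamma_k^2\le a_k=\tau_k\gamma_k\ell_k$. Hence $\sum_ka_k<\infty$ and (25) holds. The gradients are bounded.

All steps lie in the nonnegative orthant, so the first part of (24) holds with $e=n^{-1/2}(1,\dots,1)^T$ and any $c\le n^{-1/2}$. For every $k\ge k_0$ we have $\|s_k\|\ge\max\{\|g_k\|,\|g_{k+1}\|\}$, so the second part holds for all $k$ once $c$ is small enough. Let $f$ be given by Lemma 4.1.

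It remains to check that each $s_k$ is a positive multiple of the direction chosen by Algorithm 1. The gradient $g_k$ is parallel to $e_k$, while the preceding $m$ steps lie in $\operatorname{span}\{e_{k-m-1},\dots,e_{k-1}\}$. Hence $g_k\perp\mathcal S_k$, and no QN phase begins.

For $1\le k\le k_0$ we have $\lambda_{k-1}=\epsilon<\tau_k$. Thus $d_k=-g_k$ for all $k\le k_0$, as required.

Let $k>k_0$ be odd, and suppose that iteration $k-1$ was a restart. Then (R1) does not apply at $k$. Neither does (R2), because $k>\text{MinQuad}$. Moreover,
$$\lambda_{k-1}=\tau_k,\qquad M_{k-1}=\frac{1+\tau_k^2}{\tau_k}>\xi_2.$$
So Case (II) is selected, and (26) gives $d_k=(\gamma_k/\tau_k)(e_{k-1}+\tau_ke_k)$, a positive multiple of $s_k$. Finally,
$$\lambda_k=\frac{\tau_k\gamma_k}{\ell_k(1+\tau_k^2)}<\frac{\tau_k}{2}\le\tau_{k+1}.$$
Iteration $k+1$ is therefore a restart, and $d_{k+1}=-g_{k+1}$ is a positive multiple of $s_{k+1}$. Induction proves (a). □

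**Corollary 4.1** *Let $n\ge m+3$, $\bar t<1$ and $\tau_k=\xi_3/\sqrt k$. Each of the following occurs for some run on some function satisfying Assumption 2.1:*

*(i) $\limsup_k\|g_k\|>0$;*

*(ii) $\sum_kw_k\|g_k\|^2=\infty$, for any given positive weights with $w_k\sqrt k\to\infty$;*

*(iii) $\#\{k\le N:\|g_k\|\ge1\}\ge\nu_N\sqrt N$ for infinitely many $N$, for any given positive sequence $\nu_N\to0$.*

*Proof* Let $\mathcal K$ be a set of odd positive integers with $\sum_{k\in\mathcal K}k^{-1/2}<\infty$. Apply Theorem 4.1 with $\gamma_k=1$ on $\mathcal K$ and $\gamma_k=2^{-k}$ elsewhere. Any infinite such $\mathcal K$ proves (i).

For (ii), let $\mathcal K$ be a union of disjoint finite blocks. Choose block $i$ so that $w_k\sqrt k\ge2^i$ on it and the sum of $k^{-1/2}$ over it lies in $[2^{-i},2^{1-i}]$.

For (iii), choose $N_i\ge16^i$ with $N_{i+1}>2N_i$ and $\nu_{N_i}\le2^{-i}$. Let $\mathcal K$ consist of $\lceil2^{-i}\sqrt{N_i}\rceil$ odd integers from each interval $(N_i/2,N_i]$. □

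**Remark 2** Suppose that MaxRestart is finite and $\bar t<1$. Any MaxRestart $+\,1$ consecutive iterations include a restart or a QN step. On these steps $\cos\theta_k$ is bounded away from zero, so their gradients are square summable. The best iterate is then already controlled by the classical argument, with a constant that grows with MaxRestart; the gain from Theorem 3.1 is its control of all iterates. For the same reason, Theorem 4.1 cannot be extended from the odd indices to all indices when MaxRestart is finite.

Without periodic restarts, we can identify exactly which thresholds guarantee (2).

**Theorem 4.2** *Let $n\ge m+3$, $\bar t<1$, MaxRestart $=\infty$ and $\tau_k\in[0,1]$. Then (2) holds for every run on every function satisfying Assumption 2.1 if and only if $\sum_k\tau_k=\infty$.*

*Proof* Sufficiency is part of Theorem 3.1. Suppose that $\sum_k\tau_k<\infty$. We construct a run with $\|g_k\|=1$ for all $k$.

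Choose $q\in(0,1)$ with $2(1/q-1)^2<1-\tilde\eta_0^2$. Put $\tau_j'=1$ for $j=0,1,2$ and $\tau_j'=\tau_{j+1}$ for $j\ge3$, and define
$$p_k=\sup_{j\ge0}\tau_j'q^{|k-j|}>0,\qquad\beta_k=p_{k-1}/p_k.$$
Then
$$p_0=p_1=p_2=1,\qquad \tau_{k+1}\le p_k\le1,\qquad \sum_kp_k<\infty,\qquad q\le\beta_k\le1/q.$$

Fix a unit vector $e$ and set $g_0=-e$, $d_0=e$. For $k\ge1$ we construct unit vectors $g_k$ and directions $d_k=-g_k+\beta_kd_{k-1}$ such that
$$g_k^Te=g_k^Td_{k-1}=0,\qquad g_k^Tg_{k-1}=1-\beta_k,\qquad\operatorname{dist}\{g_k,\mathcal S_k\}>\tilde\eta_0.\tag{27}$$

Suppose that this has been done up to index $k$. From $p_jd_j=-p_jg_j+p_{j-1}d_{j-1}$ we obtain
$$g_k^Td_k=-1,\qquad p_k\,e^Td_k=1,\qquad p_k^2\|d_k\|^2=\sum_{j=0}^kp_j^2.\tag{28}$$
Since $n\ge m+3$, there is a unit vector $v$ orthogonal to $e$, $g_k$ and $\mathcal S_{k+1}$. If $k\le1$, then $\beta_{k+1}=1$, and $g_{k+1}=v$ satisfies (27).

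If $k\ge2$, let $z=d_k-e/p_k$. By (28), $z\perp e$, $g_k^Tz=-1$ and $\|z\|^2\ge2$. The vector $w=g_k+z/\|z\|^2$ is orthogonal to $e$, $d_k$ and $v$, and
$$w^Tg_k=\|w\|^2=1-\|z\|^{-2}\ge\tfrac12.$$
Set
$$g_{k+1}=\frac{1-\beta_{k+1}}{\|w\|^2}\,w+\left(1-\frac{(1-\beta_{k+1})^2}{\|w\|^2}\right)^{1/2}v.$$
This is a unit vector, and the coefficient of $v$ exceeds $\tilde\eta_0$ by the choice of $q$. Thus (27) holds at index $k+1$.

Now let $B^2=\sum_jp_j^2$, $x_0=0$ and $s_k=\kappa p_kd_k$, where
$$0<\kappa<\min\{B^{-2},\;2q/\xi_2,\;\xi_8\}.$$
By (28), $\kappa=e^Ts_k\le\|s_k\|\le\kappa B$ and $a_k=\kappa p_k$. Hence Lemma 4.1 applies and (25) holds.

By (27), no QN phase begins. Since $\|y_k\|^2=2\beta_{k+1}$, we have
$$\lambda_k\ge\frac{p_k}{\kappa B^2}\ge\tau_{k+1},\qquad M_k=\frac{2\beta_{k+1}}{\kappa p_k}>\xi_2.$$
So the conditions of Case (II) hold at every $k\ge1$. As long as no restart has occurred, IterQuad and IterRestart both equal $k$, so (R2) never applies. Finally, $g_k^Ty_{k-1}=\beta_k$ and $s_{k-1}/a_{k-1}=d_{k-1}$, so (26) reproduces our $d_k$. The sequence is therefore a run of Algorithm 1, and it violates (2). □

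## 5 Conclusions

For functions that are bounded below and have a Lipschitz gradient, and for averaging weights bounded away from one, LMSMCG_BB satisfies $\sum_k\|g_k\|^2/\sqrt k<\infty$. Over all admissible stepsizes and for $n\ge m+3$, this condition and boundedness are the only restrictions on the tail of the odd-indexed gradient norms. In the same setting, nonsummability of the curvature thresholds is necessary and sufficient for global convergence without periodic restarts. For bounded runs of LMSMCG_BB on KL functions, the gradients are square summable. We have not proved that the iterates themselves converge in that case.
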